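\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tx}{\tilde x}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\CPI}{C_{\rm PI}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Proximal Oracles for Optimization and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Chen combined a regularized cutting-plane method with rejection sampling to obtain a
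proximal sampler for convex potentials with H\"older continuous subgradients. We give a short
proof of their complexity theorem, for the same algorithm and stepsizes and with a smaller
constant. The smoothness assumption is used through one fact: the linearization error is at most
a concave function $\phi$ of the squared distance. Jensen's inequality then bounds the expected
number of proposals by $\exp(\delta+\phi(\eta d))$, where $\delta$ is the cutting-plane
tolerance, $\eta$ the stepsize and $d$ the dimension. This replaces both of their modified
Gaussian integral estimates and makes no use of the exact proximal point. Concavity of $\phi$
also gives the cutting-plane complexity, so the H\"older smooth and hybrid cases have a single
proof.
\end{abstract}

\section{Introduction}

This paper concerns two tasks attached to a convex, possibly non-smooth, function $f:\R^d\to\R$:
\[
\min_{x\in\R^d} f(x)
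\qquad\text{and}\qquad
\text{sample}\quad \nu(x)\propto\exp(-f(x)).
\]
Liang and Chen \cite{LC} approach both through one subroutine, a cutting-plane approximation of
the proximal map. Their analysis culminates in \cite[Theorem 5.5]{LC}, which we regard as their
main theorem. It bounds the iterations, subgradient evaluations and rejection steps needed to
sample from $\nu$ when $f$ is H\"older smooth, and it incorporates their cutting-plane bound
\cite[Theorem 3.5]{LC}. The hardest step in their proof is a lower bound on a non-Gaussian
integral centered at the exact proximal point.

Our aim is a simpler proof. We average the descent inequality over a Gaussian perturbation. The
linear term has mean zero, so the point of expansion need not be a minimizer. The error term is
concave in the squared distance, so only the second moment of the Gaussian matters. The paper
contains the following.
\begin{itemize}
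\item[i)] One argument bounds the cutting-plane complexity for H\"older smooth and for hybrid
functions (Section~\ref{sec:prox}). It is a condensed form of the H\"older argument in
\cite{LC}, arranged so that no second argument is needed.
\item[ii)] The complexity of the adaptive proximal bundle method follows from a single sum over
its stepsizes (Section~\ref{sec:apbm}).
\item[iii)] Jensen's inequality bounds the rejection cost in both settings
(Proposition~\ref{prop:rgo}). This is the main simplification. It yields
\cite[Theorem 5.5]{LC} in full, with $e^{\delta+1/2}$ in place of $2e^\delta$
(Theorem~\ref{thm:main}).
\end{itemize}

A reader interested only in the main theorem needs \eqref{eq:descent}, Lemma~\ref{lem:gap},
Theorem~\ref{thm:cut} and Proposition~\ref{prop:rgo}. No result of \cite{LC} is assumed. The
mixing rates of the ideal sampler, which \cite{LC} quotes from \cite{CCSW}, are reproved in
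Appendix~\ref{app:asf}.

Three companion results, \cite[Theorems 3.9, 4.2 and 5.9]{LC}, need a qualification or a small
correction. We prove them in amended form, and Remarks~\ref{rem:n}, \ref{rem:eta0} and
\ref{rem:sharp} show that the amendments are necessary.

\section{Proximal Oracles and a Concave Error Bound}\label{sec:setup}

For a center $y\in\R^d$ and a stepsize $\eta>0$, put
\[
F(x):=f(x)+\frac1{2\eta}\|x-y\|^2 .
\]
The proximal map returns the minimizer of $F$. The restricted Gaussian oracle (RGO) of Lee, Shen
and Tian \cite{LST} returns a sample from the density $\pi_y\propto e^{-F}$. Their alternating
sampling framework (ASF) is the following Gibbs sampler.

\begin{algorithm}[H]
\caption{Alternating Sampling Framework \cite{LST}}\label{alg:asf}
\begin{algorithmic}
\STATE Given $x_k$, draw $y_k\sim\mathcal N(x_k,\eta I)$ and then $x_{k+1}\sim\pi_{y_k}$.
\end{algorithmic}
\end{algorithm}

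\paragraph{Assumptions.}
Throughout, $f$ is convex and has a selection of subgradients $f'(x)\in\partial f(x)$ with
\begin{equation}\label{eq:holder}
\|f'(u)-f'(v)\|\le\sum_{i=1}^nL_i\|u-v\|^{\alpha_i}\qquad\forall u,v\in\R^d,
\end{equation}
where $L_i>0$ and $\alpha_i\in[0,1]$. This is the \emph{hybrid} setting. The case $n=1$ is the
\emph{H\"older smooth} setting, in which we write $L$ and $\alpha$. Integrating
\eqref{eq:holder} along the segment from $v$ to $u$ gives the descent inequality
\begin{equation}\label{eq:descent}
f(u)\le f(v)+\inner{f'(v)}{u-v}+\phi(\|u-v\|^2),
\qquad
\phi(s):=\sum_{i=1}^n\frac{L_i}{\alpha_i+1}\,s^{\frac{\alpha_i+1}2}.
\end{equation}
The function $\phi$ is a \emph{concave} increasing bijection of $[0,\infty)$. Hence $\phi(s)/s$
is non-increasing, and so is
\begin{equation}\label{eq:K}
K(t):=\frac{2t}{\phi^{-1}(t)},\qquad t>0.
\end{equation}
One may read $K(t)$ as the smoothness constant of $f$ at accuracy $t$. In the H\"older smooth
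setting,
\begin{equation}\label{eq:Kholder}
K(t)=2\Big(\frac L{\alpha+1}\Big)^{\frac2{\alpha+1}}\,t^{-\frac{1-\alpha}{\alpha+1}}.
\end{equation}

\paragraph{Earlier work.}
Table~\ref{tab} compares the analyses of exact rejection sampling that are closest to ours. The
tools we substitute are standard. Bounding a normalizing constant from below by Jensen's
inequality is the Gibbs variational principle; see \cite[Proposition A.1]{LFCV} for a recent use
with smooth potentials. For $n=1$, the bound $\phi(\eta d)$ on the error of Gaussian smoothing is
in Chatterji et al.\ \cite{CDJB}. What we add is the observation that these two facts, applied at
the approximate solution, are the entire analysis of the oracle of \cite{LC}.

\begin{table}[H]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Analysis}&\textbf{Point of expansion}&\textbf{Estimate of $\int e^{-F}$}\\
\midrule
\cite{LC}, H\"older case & exact proximal point &
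 polar coordinates, differentiation in a\\
&&parameter, Wendel's Gamma inequality\\
\cite{LC}, hybrid case; \cite{LC23} & exact stationary point &
 Young's inequality, change of variance\\
Proposition~\ref{prop:rgo}, both cases & the computed point & Jensen's inequality\\
\bottomrule
\end{tabular}
\caption{Ways of bounding the acceptance probability.}\label{tab}
\end{table}

On the optimization side, the two inequalities in the proof of Lemma~\ref{lem:gap}(a) are taken
from \cite[Lemmas 3.1 and 3.2]{LC}; see also \cite{LM}. Liao and Zheng \cite{LZ} start from the
same inequalities and remove a logarithmic factor from the H\"older rate of a related bundle
method. Curvature moduli and implicitly defined smoothness constants, in the spirit of
\eqref{eq:K}, appear in \cite{Nes,Gri}. Other implementations of the RGO allow larger stepsizes.
Those of \cite{FYC,CCDR} are approximate, and that of \cite{VN} is exact for Lipschitz potentials.
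We do not compete with their rates.

\paragraph{Notation.}
We write $\log_+=\max\{0,\log\}$. As in \cite{LC}, $\tO$ hides logarithmic factors, including
ones that depend on $\|f'(y)\|$ and on the initial error, and $a\asymp b$ means equality up to
constant factors. Iteration counts are understood to be at least one.

\section{Complexity of the Proximal Subproblem}\label{sec:prox}

\begin{algorithm}[H]
\caption{Regularized Cutting-plane Method \cite{LC}}\label{alg:cut}
\begin{algorithmic}
\REQUIRE $y\in\R^d$, $\eta>0$, $\delta>0$. Put $x_0=\tx_0=y$.
\FOR{$j=1,2,\dots$}
\STATE $F_j(x)=\max_{0\le i<j}\{f(x_i)+\inner{f'(x_i)}{x-x_i}\}+\frac1{2\eta}\|x-y\|^2$
\STATE $x_j=\argmin F_j$, \quad $\tx_j\in\argmin\{F(x):x\in\{x_j,\tx_{j-1}\}\}$, \quad
$\delta_j=F(\tx_j)-F_j(x_j)$
\STATE If $\delta_j\le\delta$, return $J=j$, $x_J$ and $\tx_J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run of $J$ iterations evaluates $J$ subgradients. The first lemma says that the gap contracts
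and that the output supplies a quadratic minorant of $F$.

\begin{lemma}\label{lem:gap}
Algorithm~\ref{alg:cut} has the following properties:
\begin{itemize}
\item[a)] $\delta_1\le\phi(\eta^2\|f'(y)\|^2)$, and if $j\ge2$ and $\delta_j>t>0$, then
$\delta_{j-1}\ge\big(1+\frac1{\eta K(t)}\big)\delta_j$;
\item[b)] on termination, $F(x)\ge h(x):=F(\tx_J)-\delta+\frac1{2\eta}\|x-x_J\|^2$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $f$ is convex and $F_j$ is $(1/\eta)$-strongly convex with minimizer $x_j$,
\begin{equation}\label{eq:growth}
F(x)\ge F_{j+1}(x)\ge F_j(x)\ge F_j(x_j)+\frac1{2\eta}\|x-x_j\|^2 .
\end{equation}
Taking $j=J$ proves (b). The model $F_j$ contains the cut at $x_{j-1}$, so \eqref{eq:descent}
gives
\[
\delta_j\le F(x_j)-F_j(x_j)\le\phi(\|x_j-x_{j-1}\|^2).
\]
As $x_1-x_0=-\eta f'(y)$, this bounds $\delta_1$. If $j\ge2$ and $\delta_j>t$, then
$F(\tx_j)\le F(\tx_{j-1})$, \eqref{eq:growth} and the last display give
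\[
\delta_{j-1}-\delta_j\ge F_j(x_j)-F_{j-1}(x_{j-1})\ge\frac{\|x_j-x_{j-1}\|^2}{2\eta}
\ge\frac{\phi^{-1}(\delta_j)}{2\eta}=\frac{\delta_j}{\eta K(\delta_j)}
\ge\frac{\delta_j}{\eta K(t)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cut}
Algorithm~\ref{alg:cut} terminates with
\begin{equation}\label{eq:J}
J\le2+(1+\eta K(\delta))\log_+\frac{\phi(\eta^2\|f'(y)\|^2)}\delta .
\end{equation}
In the H\"older smooth setting,
$J=\tO\big(\eta L^{\frac2{\alpha+1}}\delta^{-\frac{1-\alpha}{\alpha+1}}+1\big)$.
\end{theorem}

\begin{proof}
If the method does not stop by iteration $j$, then Lemma~\ref{lem:gap}(a) with $t=\delta$ and
the inequality $\log(1+1/u)\ge1/(1+u)$ give
$\delta<\delta_j\le\delta_1\exp\big(-\frac{j-1}{1+\eta K(\delta)}\big)$. Solving for $j$ proves
termination, and $j=J-1$ gives \eqref{eq:J}. The last claim follows from \eqref{eq:Kholder}.
\end{proof}

This proves \cite[Theorem 3.5]{LC}.

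\paragraph{Hybrid functions.}
Theorem~\ref{thm:cut} already covers them. To express it in the parameters of \cite{LC}, let
$c_i=(L_i/(\alpha_i+1))^{2/(\alpha_i+1)}$, so that $\phi(s)=\sum_i(c_is)^{(\alpha_i+1)/2}$.
For $s=\phi^{-1}(\delta)$, the numbers $t_i=(c_is)^{(\alpha_i+1)/2}/\delta$ sum to $1$. Hence
$1/n\le\sum_it_i^2\le\sum_it_i^{2/(\alpha_i+1)}=s\sum_ic_i\delta^{-2/(\alpha_i+1)}$, and therefore
\begin{equation}\label{eq:Khybrid}
K(\delta)\le2n\sum_{i=1}^nc_i\,\delta^{-\frac{1-\alpha_i}{\alpha_i+1}}\le2nM,
\qquad
M:=\sum_{i=1}^n\frac{L_i^{2/(\alpha_i+1)}}{[(\alpha_i+1)\delta]^{(1-\alpha_i)/(\alpha_i+1)}}.
\end{equation}
For fixed $n$ this is the bound $\tO(\eta M+1)$ of \cite[Theorem 3.9]{LC}.

\begin{remark}\label{rem:n}
The factor $n$, which \cite{LC} does not display, cannot be dropped. Let $f(x)$ be the largest
coordinate of $x$, and let $f'(x)=e_i$ for the first maximizing index $i$. Take $y=0$, $\eta=1$
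and $d\ge1/(2\delta)$. For $j<d$ we have $x_j=-(e_1+\dots+e_j)/j$, $\tx_j=0$ and
$\delta_j=1/(2j)$, so $J\ge1/(2\delta)$. On the other hand, \eqref{eq:holder} holds for every $n$
with $\alpha_i=0$ and $L_i=\sqrt2/n$, and then $M=2/(n\delta)$.
\end{remark}

\section{Complexity of the Adaptive Bundle Method}\label{sec:apbm}

This section is not needed for sampling. We assume here that $f$ has a minimizer $x_*$.

\begin{algorithm}[H]
\caption{Adaptive Proximal Bundle Method \cite{LC}}\label{alg:apbm}
\begin{algorithmic}
\REQUIRE $y_0\in\R^d$, $\eta_0>0$, $\beta_0\in(0,1]$, $\varepsilon>0$.
\FOR{$k=1,2,\dots$}
\STATE Run Algorithm~\ref{alg:cut} on $(y_{k-1},\eta_{k-1},\varepsilon/2)$ and put
$(y_k,\tilde y_k)=(x_J,\tx_J)$.
\STATE Put $\eta_k=\eta_{k-1}$ if $(1+\beta_0)\delta_j\le\delta_{j-1}$ for all $2\le j\le J$,
and $\eta_k=\eta_{k-1}/2$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

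\begin{theorem}\label{thm:apbm}
Let $R=\|y_0-x_*\|$, $K=K(\varepsilon/4)$ and $G=\sup_{\|x-x_*\|\le R}\|f'(x)\|$.
Algorithm~\ref{alg:apbm} finds a point $\tilde y_k$ with $f(\tilde y_k)\le f(x_*)+\varepsilon$
within
\[
\Lambda\Big(\frac{R^2}\varepsilon+\eta_0\Big)\Big(3K+\frac1{\eta_0}\Big)
\quad\text{cutting-plane iterations, where}\quad
\Lambda=2+\log_+\frac{2\phi(\eta_0^2G^2)}\varepsilon .
\]
In the H\"older smooth setting with $\eta_0\le R^2/\varepsilon$, this is
$\tO\big((L/\varepsilon)^{\frac2{\alpha+1}}R^2+R^2/(\eta_0\varepsilon)\big)$.
\end{theorem}

\begin{proof}
If call $k$ halves the stepsize, then $(1+\beta_0)\delta_j>\delta_{j-1}>\varepsilon/2$ for some
$j$. Thus $\delta_j>\varepsilon/4$, and Lemma~\ref{lem:gap}(a) forces
$\eta_{k-1}K>1/\beta_0\ge1$. It follows that $1/\eta_k\le1/\eta_0+2K$ for every $k$.

Whenever $f(\tilde y_k)>f(x_*)+\varepsilon$, Lemma~\ref{lem:gap}(b) at $x=x_*$ gives
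\[
\|y_k-x_*\|^2\le\|y_{k-1}-x_*\|^2-\varepsilon\eta_{k-1}.
\]
So there is a first successful call $N$, the centers $y_0,\dots,y_{N-1}$ lie within distance $R$
of $x_*$, and $\sum_{k=1}^N\eta_{k-1}\le R^2/\varepsilon+\eta_0$. By \eqref{eq:J}, each call
$k\le N$ costs at most $\Lambda(1+\eta_{k-1}K)\le\Lambda\eta_{k-1}(3K+1/\eta_0)$. Summing over $k$
proves the bound, and \eqref{eq:Kholder} gives its H\"older form.
\end{proof}

\begin{remark}\label{rem:eta0}
If $\eta_0K$ is at least a positive constant, the term $R^2/(\eta_0\varepsilon)$ is absorbed and
we recover \cite[Theorem 4.2]{LC}. That theorem omits the term, but it is needed for small
$\eta_0$. For $f(x)=|x|$, $y_0=1$ and $\varepsilon=1/2$, each call advances by $\eta_0$, so at
least $1/(2\eta_0)$ calls are made.
\end{remark}

\section{Complexity of the Proximal Sampler}\label{sec:sampling}

Assume now that $e^{-f}$ is integrable. Let $\rho_k$ be the law of $x_k$ in
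Algorithm~\ref{alg:asf}. We write $H_\nu(\rho)=\int\log(\rho/\nu)\,\rd\rho$ and
$\chi^2_\nu(\rho)=\int(\rho/\nu-1)^2\rd\nu$, and $W_2$ for the Wasserstein-2 distance. The
Poincar\'e inequality (PI) with constant $\CPI$ states that
$\Var_\nu\psi\le\CPI\,\E_\nu\|\nabla\psi\|^2$ for all smooth bounded $\psi$. The following rates
for an exact RGO are known; Appendix~\ref{app:asf} contains a proof.

\begin{theorem}[{\cite[Theorems 2 and 4]{CCSW}}]\label{thm:asf}
For all $\eta>0$ and $k\ge1$:
\begin{itemize}
\item[a)] $H_\nu(\rho_k)\le W_2^2(\rho_0,\nu)/(k\eta)$;
\item[b)] if $\nu$ satisfies PI, then
$\chi^2_\nu(\rho_k)\le(1+\eta/\CPI)^{-2k}\chi^2_\nu(\rho_0)$.
\end{itemize}
\end{theorem}

The RGO is implemented with the minorant $h$ of Lemma~\ref{lem:gap}(b).

\begin{algorithm}[H]
\caption{RGO by Rejection Sampling \cite{LC}}\label{alg:rgo}
\begin{algorithmic}
\STATE 1. Run Algorithm~\ref{alg:cut} on $(y,\eta,\delta)$.
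\STATE 2. Propose $X\sim\mathcal N(x_J,\eta I)$. Return $X$ with probability $e^{h(X)-F(X)}$, and
otherwise repeat this step.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:rgo}
For all $y$, $\eta$ and $\delta$, the output of Algorithm~\ref{alg:rgo} has law $\pi_y$, and the
expected number of proposals is at most $\exp(\delta+\phi(\eta d))$.
\end{proposition}

\begin{proof}
Since $h\le F$, the acceptance rule is well defined. The proposal density times the acceptance
probability is $(2\pi\eta)^{-d/2}e^{F(\tx_J)-\delta-F(x)}$. So the output has law $\pi_y$, and the
number of proposals is geometric with success probability
\begin{equation}\label{eq:p}
p=e^{-\delta}(2\pi\eta)^{-d/2}\int_{\R^d}e^{F(\tx_J)-F(\tx_J+z)}\,\rd z .
\end{equation}
With $g=f'(\tx_J)+(\tx_J-y)/\eta$, inequality \eqref{eq:descent} reads
\[
F(\tx_J+z)-F(\tx_J)\le\frac{\|z\|^2}{2\eta}+\inner gz+\phi(\|z\|^2).
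\]
Let $Z\sim\mathcal N(0,\eta I)$, so that $\E Z=0$ and $\E\|Z\|^2=\eta d$. Jensen's inequality,
first for $\exp$ and then for $\phi$, gives
\[
e^\delta p\ \ge\ \E\,e^{-\inner gZ-\phi(\|Z\|^2)}\ \ge\ e^{-\E\phi(\|Z\|^2)}\ \ge\
e^{-\phi(\eta d)}.\qedhere
\]
\end{proof}

\subsection{H\"older Smooth Potentials}

We can now prove \cite[Theorem 5.5]{LC}. Condition \eqref{eq:eta} below is the one imposed in
\cite[Proposition 5.4]{LC} to obtain the constant $2e^\delta$. Its right-hand side is itself an
admissible stepsize.

\begin{theorem}\label{thm:main}
Let $f$ be convex and H\"older smooth, let $\delta>0$, and let
$\eta\asymp1/(L^{\frac2{\alpha+1}}d)$ satisfy
\begin{equation}\label{eq:eta}
\eta\le\frac1d\Big(\frac{\alpha+1}{2L}\Big)^{\frac2{\alpha+1}}.
\end{equation}
Run Algorithm~\ref{alg:asf} from $\rho_0$ with Algorithm~\ref{alg:rgo} as the RGO. Then:
\begin{itemize}
\item[a)] each RGO call uses $\tO\big(d^{-1}\delta^{-\frac{1-\alpha}{\alpha+1}}+1\big)$
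subgradients and, in expectation, at most $e^{\delta+1/2}<2e^\delta$ proposals;
\item[b)] $H_\nu(\rho_k)\le\varepsilon$ after
$\cO\big(L^{\frac2{\alpha+1}}d\,W_2^2(\rho_0,\nu)/\varepsilon\big)$ iterations;
\item[c)] if $\nu$ satisfies PI, then $\chi^2_\nu(\rho_k)\le\varepsilon$ after
$\tO\big(\CPI L^{\frac2{\alpha+1}}d\big)$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
Condition \eqref{eq:eta} says exactly that $\phi(\eta d)\le1/2$. So (a) follows from
Theorem~\ref{thm:cut} and Proposition~\ref{prop:rgo}. The RGO is exact, so Theorem~\ref{thm:asf}
applies. It gives (b) once $k\ge W_2^2(\rho_0,\nu)/(\eta\varepsilon)$, and (c) once
$k\ge\frac12(1+\CPI/\eta)\log_+(\chi^2_\nu(\rho_0)/\varepsilon)$.
\end{proof}

Without \eqref{eq:eta}, any $\eta\asymp1/(L^{2/(\alpha+1)}d)$ gives the same conclusions, with
the exponent $1/2$ replaced by the constant $\phi(\eta d)$.

\subsection{Hybrid Potentials}

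Only the evaluation of $\phi$ and $K$ changes. Put $c=\sum_ic_i$, with $c_i$ as in
Section~\ref{sec:prox}.

\begin{theorem}\label{thm:hybrid}
Let $f$ be convex and satisfy \eqref{eq:holder}, and let $\eta=\theta/(cd)$ with
$\theta\in(0,1]$. Each call to Algorithm~\ref{alg:rgo} uses
$\tO\big(1+\frac nd\max\{1,1/\delta\}\big)$ subgradients and, in expectation, at most
\[
\exp\Big(\delta+\theta+\frac14\sum_{i=1}^n(1-\alpha_i)\Big)
\]
proposals. For fixed $\theta$, Algorithm~\ref{alg:asf} reaches $H_\nu(\rho_k)\le\varepsilon$
after $\cO(cd\,W_2^2(\rho_0,\nu)/\varepsilon)$ iterations. Under PI it reaches
$\chi_\nu^2(\rho_k)\le\varepsilon$ after $\tO(\CPI\,cd)$ iterations.
\end{theorem}

\begin{proof}
By \eqref{eq:Khybrid}, $\eta K(\delta)\le(2n/d)\max\{1,1/\delta\}$. The arithmetic--geometric
mean inequality gives $s^{(\alpha+1)/2}\le\alpha s+(1-\alpha)\sqrt s\le s+(1-\alpha)/4$. Taking
$s=c_i\eta d$ and summing, we get $\phi(\eta d)\le\theta+\frac14\sum_i(1-\alpha_i)$. Now apply
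Theorem~\ref{thm:cut}, Proposition~\ref{prop:rgo} and Theorem~\ref{thm:asf}.
\end{proof}

\begin{remark}\label{rem:sharp}
For fixed $n$ and $\theta\le1/2$, this gives the bounds of \cite[Theorem 5.9]{LC}. That theorem
claims the constant $1/2$ in place of $\theta$ up to $\theta=1$, which is not possible. Take
$f(x)=\|x\|^2/2$, $y=0$ and $\eta=2/d$, so that $\theta=1$ and $\tx_J=0$. By \eqref{eq:p},
\[
1/p=e^\delta(1+2/d)^{d/2}\ge\sqrt3\,e^\delta>e^{\delta+1/2}.
\]
(A factor $2$ is lost in the change of variance in the proof of \cite[Proposition 5.7]{LC}.) As
$d\to\infty$, this value tends to $e^{\delta+1}=e^{\delta+\phi(\eta d)}$. So the bound of
Proposition~\ref{prop:rgo} is asymptotically attained.
\end{remark}

\section{Conclusions}

Both proximal oracles of \cite{LC} are governed by the concave function $\phi$. Its inverse at
the tolerance $\delta$ sets the contraction rate of the cutting-plane method. Its value at
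$\eta d$, the mean squared length of a Gaussian step, bounds the cost of rejection sampling.
Lemma~\ref{lem:gap}, the bound \eqref{eq:J} and Proposition~\ref{prop:rgo} do not use the
particular form of $\phi$. They hold for every convex $f$ that satisfies the inequality in
\eqref{eq:descent} with some concave increasing bijection $\phi$ of $[0,\infty)$.

\begin{thebibliography}{99}\small

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport
inequalities. arXiv:2311.14520, 2023.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to
logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.

\bibitem{CDJB} N.~S. Chatterji, J.~Diakonikolas, M.~I. Jordan, and P.~L. Bartlett. Langevin Monte
Carlo without smoothness. In \emph{AISTATS}, 2020. arXiv:1905.13285.

\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for
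diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal
algorithm for sampling. In \emph{COLT}, PMLR 178, 2022.

\bibitem{FYC} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm
for sampling. In \emph{COLT}, PMLR 195, 2023.

\bibitem{Gri} B.~Grimmer. On optimal universal first-order methods for minimizing heterogeneous
sums. arXiv:2208.08549, 2022.

\bibitem{KO} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat
flow. arXiv:2406.03427, 2024.

\bibitem{LFCV} Y.~Le~Fay, N.~Chopin, and M.~Vihola. On the complexity of standard and waste-free
SMC samplers. arXiv:2604.03352, 2026.

\bibitem{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted
Gaussian oracle. In \emph{COLT}, PMLR 134, 2021.

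\bibitem{LC23} J.~Liang and Y.~Chen. A proximal algorithm for sampling. \emph{Transactions on
Machine Learning Research}, 2023. arXiv:2202.13975.

\bibitem{LC} J.~Liang and Y.~Chen. Proximal oracles for optimization and sampling.
arXiv:2404.02239, 2024; revised November 2025.

\bibitem{LM} J.~Liang and R.~D.~C. Monteiro. A unified analysis of a class of proximal bundle
methods for solving hybrid convex composite optimization problems. arXiv:2110.01084, 2021.

\bibitem{LZ} F.-Y. Liao and Y.~Zheng. Revisiting proximal bundle methods: improved rates under
H\"older smoothness. arXiv:2609.15806, 2026.

\bibitem{Nes} Y.~Nesterov. Universal complexity bounds for universal gradient methods in
nonlinear optimization. arXiv:2509.20902, 2025.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with
the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

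\bibitem{VN} R.~Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting.
arXiv:2612.35381, 2026.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:asf}}\label{app:asf}

Nothing in this appendix is claimed as new. Part (a) combines the Wasserstein contraction of the
RGO \cite{LST,CCSW} with the shifted composition argument of \cite{AC}. Part (b) is the
maximal-correlation form of the $\chi^2$ contraction; compare \cite{KO}.

We use Talagrand's inequality \cite{OV,BL}: if $\pi\propto e^{-V}$ and
$V-\|\cdot\|^2/(2\eta)$ is convex, then $W_2^2(\mu,\pi)\le2\eta H_\pi(\mu)$ for every probability
measure $\mu$. Let $P$ be the kernel of Algorithm~\ref{alg:asf}. Let $X\sim\nu$ and $Y=X+Z$, where
$Z\sim\mathcal N(0,\eta I)$ is independent of all other variables. The conditional law of $X$
given $Y=y$ is $\pi_y$.

\begin{proof}[Proof of (a)]
Let $m_y$ be the mean of $\pi_y$. Up to an additive constant, $\log(\pi_y/\pi_{y'})(x)$ equals
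$\inner x{y-y'}/\eta$. Averaging Talagrand's inequality over the two orders gives
\[
W_2^2(\pi_y,\pi_{y'})\le\eta\big[H_{\pi_y}(\pi_{y'})+H_{\pi_{y'}}(\pi_y)\big]
=\inner{m_y-m_{y'}}{y-y'}\le W_2(\pi_y,\pi_{y'})\,\|y-y'\|.
\]
So the RGO does not increase $W_2$. Neither does adding $Z$, and hence neither does $P$.

Fix $k$ and assume $W:=W_2(\rho_0,\nu)<\infty$. We construct $\mu_0=\nu,\mu_1,\dots,\mu_k$ with
\[
W_2(\rho_j,\mu_j)\le\frac{(k-j)W}k,\qquad H_\nu(\mu_j)\le\frac{jW^2}{2\eta k^2}.
\]
Given $\mu_j$ with $j<k$, couple $A\sim\rho_j$ and $B\sim\mu_j$ optimally. Put
$B'=B+(A-B)/(k-j)$ and $\mu_{j+1}=\mathrm{law}(B')P$. Then
$\E\|A-B'\|^2\le(k-j-1)^2W^2/k^2$, which gives the first bound for $j+1$.

By the chain rule and the convexity of relative entropy, the relative entropy of $(B,B'+Z)$ with
respect to $(X,Y)$ is at most
\[
H_\nu(\mu_j)+\frac{\E\|B'-B\|^2}{2\eta}\le H_\nu(\mu_j)+\frac{W^2}{2\eta k^2}.
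\]
Applying the RGO to the second coordinate maps these two laws to $\mu_{j+1}$ and $\nu$. The data
processing inequality then gives the second bound for $j+1$. At $j=k$ we obtain $\mu_k=\rho_k$
and $H_\nu(\rho_k)\le W^2/(2k\eta)$.
\end{proof}

\begin{proof}[Proof of (b)]
For bounded measurable $\psi$, the function $T\psi(x)=\E\psi(x+Z)$ is smooth and bounded, and
$\eta\nabla T\psi(x)=\mathrm{Cov}(\psi(x+Z),Z)$. By the Cauchy--Schwarz inequality,
$\eta\|\nabla T\psi(x)\|^2\le\Var\psi(x+Z)$. The law of total variance and PI give
\[
\Var\psi(Y)\ge\Var T\psi(X)+\eta\,\E\|\nabla T\psi(X)\|^2\ge(1+\eta/\CPI)\Var T\psi(X).
\]
By density, $T$ maps the mean-zero functions in $L^2(\mathrm{law}(Y))$ to those in $L^2(\nu)$
with $\|T\|^2\le(1+\eta/\CPI)^{-1}$. Its adjoint is $T^*u(y)=\int u\,\rd\pi_y$. By Bayes' rule,
$\rho_{k+1}/\nu-1=TT^*(\rho_k/\nu-1)$ whenever $\chi^2_\nu(\rho_k)<\infty$. Taking squared norms
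in $L^2(\nu)$ and iterating proves (b).
\end{proof}

\end{document}
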